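# Optimal Polynomial-Time Defense Against Any Number of Malicious Experts

Claude

*Autonomous unpublished manuscript*

**Abstract—** A recommendation system consults $K$ experts for $N$ rounds. An unknown set of $h$ experts is honest, and these err independently with unknown accuracies. The others collude, know each outcome in advance, and try to maximize the system's loss. We give a deterministic polynomial-time forecaster whose expected absolute loss exceeds that of the best rule based on the honest experts by $O(\sqrt{hN\ln(eK/h)})$, however small the honest fraction is. This is optimal up to a universal constant, even among computationally unbounded forecasters. For square and logarithmic loss the excess is $O(h\ln(KN))$. We also show that efficiency depends on what the attackers see. If they observe all current honest recommendations before giving their own, the optimal rate for absolute loss is unchanged. However, unless learning parity with noise is easy, no polynomial-time forecaster then achieves excess loss $\mathrm{poly}(K)N^{1-\Omega(1)}$.

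## I. INTRODUCTION

A recommendation system collects many opinions because a crowd of independent users can be far more accurate than any one of them. It also has little control over who joins that crowd. Learning with expert advice [1], [2] addresses this by adjusting each user's influence according to feedback. Truong and Kiyavash [3] asked how a malicious expert who knows the outcomes should exploit such a system. For two experts and a weighted average, they proved that always lying is optimal under logarithmic loss. Under absolute loss, they observed that it pays to earn trust first.

Behind this question lies the designer's: how much of the value of the honest experts can be protected? With one honest expert, a no-regret algorithm protects essentially all of it. With $h$ honest experts of accuracy $\mu>1/2$, the situation is different. Their majority vote has error exponentially small in $h$, whereas a weighted average of recommendations loses at least $1-\mu$ per round once the malicious experts lie. The proper benchmark is therefore the best vote of the honest experts. One can approach it by trying all $\binom Kh$ candidate honest sets, but that takes exponential time.

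We reach this benchmark in polynomial time and at the optimal rate. Call the excess loss over the benchmark the *damage*. For binary recommendations, and $N\ge h\ln(eK/h)$, our bounds are as follows.

| Loss | Polynomial-time forecaster | Every forecaster |
|---|---|---|
| Absolute | $O\big(\sqrt{hN\ln(eK/h)}\big)$ | $\Omega\big(\sqrt{hN\ln(eK/h)}\big)$ |
| Square, logarithmic | $O(h\ln(KN))$ | $\Omega(h\ln(eK/h))$ |

All constants are universal. The forecaster is not told the number, identities or accuracies of the honest experts. In the lower bounds the malicious experts merely toss coins. Hence, for absolute loss and in the worst case over honest experts, collusion, foreknowledge and trust building are together worth only a constant factor.

The forecaster exploits a particular feature of the model in [3]: an attacker knows the outcome but not the current honest recommendations. We can even let each attacker see the current recommendations of all lower-numbered experts. If attackers see all of them, however, the problem becomes cryptographically hard.

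Section II reviews earlier work, and Section III gives the model and the algorithm. Section IV proves the main inequality. Sections V and VI apply it to absolute loss and to the other losses. Section VII gives the lower bounds and the hardness result, and Section VIII concludes.

## II. RELATED WORK

Truong et al. [4] and Etesami et al. [5] continued the study of one attacker facing a fixed multiplicative update. Bayraktar, Poor and Zhang [6] showed, for two experts, that a fixed learning rate permits linear damage and that a decreasing rate prevents it. To our knowledge, this is the strongest published defense in the model of [3]. Amir et al. [7] and Bayraktar, Ekren and Zhang [8] studied other corruption models, with a single expert as the benchmark.

Nitzan and Paroush [9] found the optimal vote of independent experts, and Berend and Kontorovich [10] analyzed it with estimated accuracies. Neither considers attackers. Guo and Kong [11] compare with the optimal aggregate of the truthful experts, as we do, in a one-shot problem with a bounded fraction of adversaries.

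General learning methods give only part of our result. The polynomial regression of Kalai et al. [12] learns halfspaces to excess error $\varepsilon$ under distributional assumptions, but takes time $K^{\mathrm{poly}(1/\varepsilon)}$. Online logistic regression [13] handles logarithmic loss, which is convex in the voting weights. The absolute and square losses of a vote are not convex in them. Kearns, Roth and Ryu [14] pass predictions along a chain of learners and compete with additive predictors under square loss.

We borrow several ideas. A layered program indexed by a running tally appears in martingale boosting [15], and networks of locally trained mixtures appear in [16]. Splitting total regret into local regrets is the method of counterfactual regret minimization [17] and of online Markov decision processes [18]. The surrogate $-\ln(1+\eta u)$ underlies the Prod algorithm [19]. The correlation between majority and parity was used for hardness in [12]. The main new step is a weighting of the local regrets that is correct for every honest set and all accuracies at once.

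## III. PROBLEM FORMULATION

There are $K$ experts and $N\ge2$ rounds. A fixed set $H$ of $h\ge1$ experts is honest. Recommendations lie in a set $\mathcal X$ of $A$ symbols, and outcomes lie in $\{-1,1\}$.

In round $k$, an adversary chooses the outcome $y_k$. The recommendations $x_k^1,\dots,x_k^K$ are then produced in this order.

- An honest expert $i$ draws $x_k^i$ from a fixed law $\nu_i(\cdot\mid y_k)$, independently of everything else produced so far.
- For a malicious expert, the adversary chooses $x_k^i$.

Each choice of the adversary may be any randomized function of everything produced before it. The adversary knows $H$, the laws $\nu_i$ and the forecaster. The forecaster knows only $K$, $N$ and $\mathcal X$. It sees all $K$ recommendations, predicts $\hat y_k\in[-1,1]$, and then learns $y_k$.

In the *binary model*, $\mathcal X=\{-1,1\}$ and honest expert $i$ is correct with probability $\mu_i\in[0,1]$, whatever the outcome. With $K=2$ and $h=1$, this contains the setting of [3]. General laws also cover graded ratings, asymmetric errors and random abstentions.

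The loss in round $k$ is $l(y_k\hat y_k)$. After rescaling predictions from $[0,1]$ to $[-1,1]$, the absolute, square and logarithmic losses are

$$l(u)=\frac{1-u}2,\qquad l(u)=\frac{(1-u)^2}4,\qquad l(u)=-\ln\frac{1+u}2 .$$

The *damage* is

$$D=\mathbb E\sum_{k=1}^N l(y_k\hat y_k)-\min_{f:\mathcal X^H\to[-1,1]}\mathbb E\sum_{k=1}^N l\big(y_kf(x_k^H)\big).\tag{1}$$

Let $\mathbb E_q$ refer to a single round in which $Y=1$ with probability $q$ and the variables $X^i\sim\nu_i(\cdot\mid Y)$, $i\in H$, are independent given $Y$. Put $R_q(f)=\mathbb E_q\,l(Yf(X))$. We use two standard facts.

- **(P1)** Over $n$ rounds, a fixed rule $f$ has expected loss $nR_q(f)$, where $q$ is the average of $\Pr(y_k=1)$ over those rounds.
- **(P2)** Under absolute loss, the exponentially weighted average of $M$ forecasters loses at most $\sqrt{(N/2)\ln M}$ more than the best of them, on every sequence [20, Theorem 2.2].

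Our forecaster can be pictured as a vote taken from expert $K$ down to expert $1$. A tally $\theta$ starts at zero. Each expert adds a random increment whose distribution depends on its recommendation and on the current tally. An increment of zero ignores the expert, and a large tally ends the vote. Each of these distributions is learned by its own multiplicative update.

Formally, fix a step $\delta\in(0,1]$ and put

$$B=1+\ln N,\quad \Theta=\delta\mathbb Z\cap[-B,B],\quad \Lambda=\delta\mathbb Z\cap[-3B,3B],\quad \sigma(t)=\frac1{1+e^{-t}}.$$

The remaining parameters are:

- priors $\pi_1,\dots,\pi_K$ on $\Lambda$;
- a finite symmetric set $\mathcal A\subset[-1,1]$, with largest element $\bar a$;
- a training loss $L$ on $[-\bar a,\bar a]$ such that $e^{-L}$ is concave.

---

**Algorithm 1** The tally forecaster

**Initialize:** For $1\le i\le K$, $\theta\in\Theta$ and $x\in\mathcal X$, set $p_{i,\theta,x}=\pi_i$. For $\theta\in\Theta$, let $p_{0,\theta}$ be uniform on $\mathcal A$.

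**For each round $k$:**

*Prediction.* For $\theta\notin\Theta$ and every $i$, let $V_k^i(\theta)=\bar a\operatorname{sgn}\theta$. For $\theta\in\Theta$, compute in increasing order of $i$

$$V_k^0(\theta)=\sum_{a\in\mathcal A}p_{0,\theta}(a)\,a,\qquad V_k^i(\theta)=\sum_{\lambda\in\Lambda}p_{i,\theta,x_k^i}(\lambda)\,V_k^{i-1}(\theta+\lambda).\tag{2}$$

Predict $\hat y_k=V_k^K(0)$.

*Update.* For every $\theta\in\Theta$ and $1\le i\le K$, set

$$\begin{aligned}p_{i,\theta,x_k^i}(\lambda)&\leftarrow p_{i,\theta,x_k^i}(\lambda)\exp\!\big[-\sigma(y_k\theta)L\big(y_kV_k^{i-1}(\theta+\lambda)\big)\big],\\ p_{0,\theta}(a)&\leftarrow p_{0,\theta}(a)\exp\!\big[-\sigma(y_k\theta)L(y_ka)\big],\end{aligned}\tag{3}$$

updating each distribution once, and renormalize.

---

A round costs $O(|\Theta|(K|\Lambda|+|\mathcal A|))$ arithmetic operations. Note that $V_k^{i-1}$ depends only on earlier rounds and on $x_k^1,\dots,x_k^{i-1}$.

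## IV. EFFECT OF THE LOCAL UPDATES ON THE TOTAL LOSS

The factor $\sigma(y_k\theta)$ in (3) has the following purpose. The ideal tally is the log-likelihood ratio of the honest recommendations read so far. Given the outcome $y$, it therefore visits $\theta$ with probability $\sigma(y\theta)\rho(\theta)$, for some $\rho$ that does not depend on $y$. Everything unknown is contained in $\rho$. Since $\rho$ is the same in every round, the learner at $\theta$ does not need to know it.

We first bound each local regret.

**Lemma 1.** *For every sequence of recommendations and outcomes, and all $i\ge1$, $\theta\in\Theta$, $x\in\mathcal X$ and $\lambda\in\Lambda$,*

$$\sum_{k:\,x_k^i=x}\sigma(y_k\theta)\Big[L\big(y_kV_k^i(\theta)\big)-L\big(y_kV_k^{i-1}(\theta+\lambda)\big)\Big]\le\ln\frac1{\pi_i(\lambda)}.$$

*Likewise, $\sum_k\sigma(y_k\theta)[L(y_kV_k^0(\theta))-L(y_ka)]\le\ln|\mathcal A|$ for every $a\in\mathcal A$.*

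*Proof.* For $s\in[0,1]$, the function $e^{-sL}=(e^{-L})^s$ is concave. By Jensen's inequality and (2), the normalizing constant in (3) is at most $\exp[-\sigma(y_k\theta)L(y_kV_k^i(\theta))]$. The final weight of $\lambda$ is thus at least $\pi_i(\lambda)$ times the exponential of the displayed sum. That weight is at most one. The case $i=0$ is identical. □

Next we describe the rules with which the forecaster is compared.

**Definition 1.** A *reference walk* is specified by distributions $\kappa_i(\cdot\mid x)$ on $\Lambda$, which are concentrated at $0$ for $i\notin H$, and by a map $g:\Theta\to\mathcal A$. Outside $\Theta$, put $g(\theta)=\bar a\operatorname{sgn}\theta$.

Given $Y$, independently for $i\in H$ draw $X^i\sim\nu_i(\cdot\mid Y)$ and then $\xi_i\sim\kappa_i(\cdot\mid X^i)$. Put $\xi_i=0$ for $i\notin H$, and set

$$S_K=0,\qquad S_{i-1}=S_i+\xi_i\,\mathbb I\{S_i\in\Theta\}.$$

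Let $P_i^y$ be the law of $S_i$ given $Y=y$, and let $\rho_i=P_i^{+1}+P_i^{-1}$. The walk is *$\varepsilon$-balanced* if, for both $y$ and all $0\le i\le K$,

$$\sum_{\theta\in\Theta}\big|P_i^y(\theta)-\sigma(y\theta)\rho_i(\theta)\big|\le\varepsilon.\tag{4}$$

Its *cost* is $C=\sum_{i=0}^KC_i$, where $C_0=\ln|\mathcal A|$ and $C_i=\sum_{x,\lambda}\kappa_i(\lambda\mid x)\ln(1/\pi_i(\lambda))$.

**Theorem 1.** *Run Algorithm 1 for $n$ rounds against any adversary, and let $q$ be as in (P1). Put $\Delta=\max L-\min L$. For every $\varepsilon$-balanced reference walk of cost $C$,*

$$\mathbb E\sum_{k=1}^nL(y_k\hat y_k)\le n\,\mathbb E_qL\big(Yg(S_0)\big)+2C+n(K+1)\varepsilon\Delta.$$

*Proof.* For $\theta\in\Theta$ and $i\ge1$, define

$$G_k^i(\theta)=L\big(y_kV_k^i(\theta)\big)-\sum_\lambda\kappa_i(\lambda\mid x_k^i)\,L\big(y_kV_k^{i-1}(\theta+\lambda)\big),$$

and let $G_k^0(\theta)=L(y_kV_k^0(\theta))-L(y_kg(\theta))$. Averaging Lemma 1 over $\lambda$ and summing over $x$ gives $\sum_k\sigma(y_k\theta)G_k^i(\theta)\le C_i$. The second part of the lemma gives the same for $i=0$. Moreover, $|G_k^i|\le\Delta$, $C_i\ge0$ and $\sum_\theta\rho_i(\theta)\le2$. By (4), on every sample path,

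$$\sum_{k=1}^n\sum_{\theta\in\Theta}P_i^{y_k}(\theta)G_k^i(\theta)\le2C_i+n\varepsilon\Delta.\tag{5}$$

With sums over all of $\delta\mathbb Z$, put

$$\Phi_k^i=\sum_\theta P_i^{y_k}(\theta)L\big(y_kV_k^i(\theta)\big),\qquad \Phi_k^{-1}=\sum_\theta P_0^{y_k}(\theta)L\big(y_kg(\theta)\big).$$

We claim that, for $0\le i\le K$,

$$\mathbb E\Big[\Phi_k^i-\sum_{\theta\in\Theta}P_i^{y_k}(\theta)G_k^i(\theta)\Big]=\mathbb E\,\Phi_k^{i-1}.\tag{6}$$

For $i=0$ this holds by definition. For $i\ge1$, the expression in brackets equals

$$\sum_{\theta\in\Theta}P_i^{y_k}(\theta)\sum_\lambda\kappa_i(\lambda\mid x_k^i)L\big(y_kV_k^{i-1}(\theta+\lambda)\big)+\sum_{\theta\notin\Theta}P_i^{y_k}(\theta)L\big(y_kV_k^{i-1}(\theta)\big).$$

- If $i\notin H$, then $\lambda=0$ and $P_{i-1}^y=P_i^y$. The expression is exactly $\Phi_k^{i-1}$, whatever expert $i$ recommends.
- If $i\in H$, condition on the earlier rounds, on $y_k$ and on $x_k^1,\dots,x_k^{i-1}$. This fixes the whole function $V_k^{i-1}$, while $x_k^i$ still has law $\nu_i(\cdot\mid y_k)$. Averaging over $x_k^i$ performs one step of the reference walk and gives $\Phi_k^{i-1}$.

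This proves (6). Now sum over $i$ and $k$ and apply (5). The theorem follows because $\Phi_k^K=L(y_k\hat y_k)$ and $\sum_k\mathbb E\,\Phi_k^{-1}=n\,\mathbb E_qL(Yg(S_0))$. □

For absolute loss we train with $L(u)=-\ln(1+\eta u)$, where $0<\eta\le1/2$. Then $e^{-L}$ is linear, $-\eta u\le L(u)\le-\eta u+\eta^2$, and $\Delta\le3\eta$. Dividing Theorem 1 by $2\eta$ gives

$$\mathbb E\sum_{k=1}^nl(y_k\hat y_k)\le n\,\mathbb E_q\,l\big(Yg(S_0)\big)+\frac C\eta+\frac{n\eta}2+2n(K+1)\varepsilon.\tag{7}$$

The term $n\eta/2$ is paid once rather than once per expert. This is what makes the optimal rate possible.

## V. OPTIMAL DEFENSE FOR ABSOLUTE LOSS

**Theorem 2.** *In the binary model with absolute loss, there is a deterministic forecaster such that, for every honest set, all accuracies and every adversary,*

$$D=O\Big(\sqrt{hN\ln(eK/h)}\Big).$$

*It uses $O(KN\ln^2(eN)\ln(eK))$ operations per round.*

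*Proof.* Suppose first that we are given a guess $d$ with $h\le d\le\min(2h,K)$, and put $c_d=d\ln(eK/d)$. We write an accuracy as $\mu=(1+\sin\varphi)/2$ with $|\varphi|\le\pi/2$. Its log-odds

$$w(\varphi)=\ln\frac{1+\sin\varphi}{1-\sin\varphi}$$

is odd and satisfies $w'\ge2$. For two accuracies,

$$\sqrt{\mu\mu'}+\sqrt{(1-\mu)(1-\mu')}=\cos\frac{\varphi-\varphi'}2.\tag{8}$$

*The forecaster.* Predict $0$ in round 1. For $n=1,2,4,\dots$ with $n<N$, run a fresh copy of Algorithm 1 on rounds $n+1,\dots,\min(2n,N)$. Use

$$\delta=n^{-1/2},\qquad\mathcal A=\{-1,1\},\qquad\eta=\min\big\{1/2,\sqrt{c_d/n}\big\}.$$

Let $J=\lfloor\pi/(2\delta)\rfloor-1\ge0$. For each integer $|r|\le J$, let $\lambda_r$ be $w(r\delta)$ rounded toward zero to $\delta\mathbb Z$. Then $|\lambda_r|\le2\ln(2/\sin\delta)\le2\ln(\pi/\delta)\le3B$, so $\lambda_r\in\Lambda$.

Let $r(\varphi)$ be $\varphi/\delta$ rounded toward zero and clipped to $[-J,J]$. For every expert, put

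$$\hat\varphi_i=\arcsin\Big(\frac1n\sum_{k\le n}y_kx_k^i\Big).$$

The prior $\pi_i$ chooses $0$ with probability $1-d/(2K)$. Otherwise it chooses $\pm\lambda_r$, with a fair sign and with $r\in[-J,J]$ drawn with probability proportional to $2^{-|r-r(\hat\varphi_i)|}$. The normalizing sum of these weights is at most 3.

*The reference walk.* Fix an epoch, condition on the rounds before it, and let $q$ be the resulting average in (P1).

For $i\in H$, let $\varphi_i$ be the true angle and put $r_i=r(\varphi_i)$. Define $\psi_i$ by $w(\psi_i)=\lambda_{r_i}$. Then $\psi_i$ lies between $0$ and $\varphi_i$, and $|\varphi_i-\psi_i|\le2\delta+\delta/2\le3\delta$.

Flipping $X^i$ independently with a suitable probability therefore produces a recommendation $\tilde X^i$ of accuracy exactly $(1+\sin\psi_i)/2$. Take $\xi_i=\lambda_{r_i}\tilde X^i$, which is the log-likelihood ratio of $\tilde X^i$.

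Every sequence $(\tilde X^j)_{j\in H,\,j>i}$ that leads to $S_i=\theta\in\Theta$ has likelihood ratio $e^\theta$. Hence $P_i^{+1}(\theta)=e^\theta P_i^{-1}(\theta)$, and the walk is $0$-balanced.

*Its loss.* The Bayes rule for predicting $Y$ from $\tilde X$ can be taken to be a $\pm1$-valued function of $\sum_i\xi_i$. Let $g$ be this function on $\Theta$.

If the walk stays in $\Theta$, it outputs the Bayes prediction. If it exits on the side of $Y$, its loss is zero. It exits on the other side with probability at most $e^{-B}\le1/N$, because each such path is at least $e^B$ times more likely under the opposite outcome.

By (8) and the Hellinger bound on total variation, the laws of $X$ and $\tilde X$ given $Y$ are within distance

$$\Big(1-\prod_{i\in H}\cos^2\frac{\varphi_i-\psi_i}2\Big)^{1/2}\le\frac32\,\delta\sqrt h .$$

Consequently, for every rule $f$,

$$\mathbb E_q\,l\big(Yg(S_0)\big)\le R_q(f)+\frac32\sqrt{h/n}+\frac1N.\tag{9}$$

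*Its cost.* Since $-\ln(1-t)\le2t$ for $0\le t\le1/2$,

$$C\le\ln2+2d+2\sum_{i\in H}\Big[\ln\frac{12K}d+|r_i-r(\hat\varphi_i)|\ln2\Big].$$

For an honest expert, the variables $y_kx_k^i$ are i.i.d., whatever the adversary does. Let $\hat\mu_i$ be the empirical accuracy over the first $n$ rounds. We have $2-2\cos(t/2)\ge t^2/5$ for $|t|\le\pi$. Thus (8) gives, for $0<\mu_i<1$,

$$\frac{(\hat\varphi_i-\varphi_i)^2}5\le\big(\sqrt{\hat\mu_i}-\sqrt{\mu_i}\big)^2+\big(\sqrt{1-\hat\mu_i}-\sqrt{1-\mu_i}\big)^2\le\frac{(\hat\mu_i-\mu_i)^2}{\mu_i(1-\mu_i)}.$$

The right side has mean $1/n$. If $\mu_i\in\{0,1\}$, the estimate is exact. In either case,

$$\mathbb E|r_i-r(\hat\varphi_i)|\le1+\mathbb E|\hat\varphi_i-\varphi_i|/\delta\le1+\sqrt5.$$

Since $h\le d$, we obtain $\mathbb E\,C=O(c_d)$.

*Summation.* If $c_d\le n/4$, then (7), (9) and (P1) bound the expected excess loss of the epoch over any fixed $f$ by

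$$\frac{\mathbb E\,C}\eta+\frac{n\eta}2+\frac32\sqrt{hn}+1=O(\sqrt{c_dn}).$$

Otherwise the excess is at most $n\le2\sqrt{c_dn}$. Summing over epochs gives $O(\sqrt{c_dN})$, and $c_d\le2h\ln(eK/h)$.

Finally, run this forecaster for every $d$ of the form $\min(2^j,K)$, and combine the copies by (P2). One guess is valid. The extra loss is $O(\sqrt{N\ln(eK)})$, which is absorbed because $\ln(eK)\le h\ln(eK/h)$. Each copy uses $O(KB^2N)$ operations per round. □

Lemma 1 holds whatever values a learner receives from the layer below, so rounding errors only add across layers and rounds. Storing the weights by their logarithms, with $O(\ln(KN))$ bits, therefore suffices. The running time is polynomial in the bit model as well.

## VI. OTHER LOSSES AND GENERAL RECOMMENDATIONS

**Theorem 3.** *For each of the three losses there is a deterministic forecaster, running in time polynomial in $K$, $N$ and $A$, with the following guarantee for every honest set, all laws $\nu_i$ and every adversary. Under square or logarithmic loss,*

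$$D=O\big(Ah\ln(KN)\big).$$

*Under absolute loss, $D=O\big(\sqrt{AhN\ln(KN)}\big)$.*

*Proof.* Run Algorithm 1 on all $N$ rounds, with $\delta=1/(K^2N)$ and $\mathcal A=\{j/N:j\in\mathbb Z,\ |j|<N\}$. Each prior chooses $0$ with probability $1-1/(2K)$ and is otherwise uniform on $\Lambda$.

For $i\in H$, let $w_i(x)=\ln[\nu_i(x\mid1)/\nu_i(x\mid-1)]\in[-\infty,\infty]$, with value $0$ if both probabilities vanish. Let $\xi_i$ be $w_i(X^i)$ clipped to $[-3B,3B]$ and rounded toward zero to $\delta\mathbb Z$. This walk has cost

$$C\le\ln(2N)+A+Ah\ln(2K|\Lambda|)=O(Ah\ln(KN)).$$

A clipped increment exceeds $2B$ in absolute value and forces an exit from $\Theta$. Hence every path to $S_i=\theta\in\Theta$ has log-likelihood ratio within $K\delta$ of $\theta$. Since $\sigma$ is $\frac14$-Lipschitz, the walk is $\varepsilon$-balanced with $\varepsilon=K\delta/2$. In particular, $N(K+1)\varepsilon\le1$.

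A path that exits on the side opposite to $Y$ is at least $e^{B-K\delta}\ge N$ times more likely under the opposite outcome. Such an exit therefore has probability at most $1/N$.

Put $Z=\sum_{i\in H}w_i(X^i)$ and $t=\ln(q/(1-q))$, which may be infinite. The rule $b(t+Z)$ minimizes $R_q$, where $b=\operatorname{sgn}$ for absolute loss and $b(z)=\tanh(z/2)$ for the other two. Let $g(\theta)$ be $b(t+\theta)$ rounded toward zero to $\mathcal A$. There are two cases, and $X$ determines which occurs.

- *The walk stays in $\Theta$.* Then $|S_0-Z|\le1/N$, and replacing $Z$ by $S_0$ raises the conditional expected loss by at most $1/N$. For square and logarithmic loss, this is because $z\mapsto l(yb(z))$ is 1-Lipschitz. For absolute loss, the prediction changes only if $|t+Z|\le1/N$, and the change costs at most $|\tanh((t+Z)/2)|$. Rounding adds at most another $1/N$, since each $l$ is decreasing and is 1-Lipschitz on $[0,1]$.
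- *The walk exits.* The loss is at most $1/N$ on the correct side and at most $\ln(2N)$ on the wrong side.

Since losses are nonnegative, it follows that

$$N\,\mathbb E_q\,l\big(Yg(S_0)\big)\le N\min_fR_q(f)+2+\ln(2N).$$

Take $L=l$ for logarithmic loss and $L=l/2$ for square loss. In both cases $e^{-L}$ is concave and $\Delta\le\ln(2N)$, so Theorem 1 and (P1) give the claim.

For absolute loss, use (7) with $\eta=\min\{1/2,\sqrt{Ad\ln(KN)/N}\}$, and combine the guesses $d$ as in Theorem 2. □

## VII. OPTIMAL ADVERSARIAL STRATEGIES

### A. Tossing coins

**Theorem 4.** *There is a universal $c>0$ with the following property. For all $h\le K$, all $N$ and every forecaster, some instance of the binary model with $h$ honest experts has*

$$D\ge c\min\Big\{N,\sqrt{hN\ln(eK/h)}\Big\}$$

*under absolute loss. Under square or logarithmic loss, some instance has $D\ge c\min\{N,h\ln(eK/h)\}$. In these instances the outcomes and all malicious recommendations are independent fair coins.*

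*Proof.* Put $m=\lfloor K/h\rfloor$ and

$$\gamma^2=\min\Big\{\frac1h,\ \frac{\ln(em)}{3200N}\Big\}.$$

Form $h$ disjoint blocks of $m$ experts. Independently for each block $j$, draw $\zeta_j$ uniformly from the $2m$ signed coordinate vectors in $\mathbb R^m$. The indicated expert is honest, with accuracy $(1\pm\gamma)/2$ according to the sign. It suffices to bound the damage averaged over $\zeta$.

Given $\zeta$, the vectors $z_k=y_kx_k$ are i.i.d. and independent of the outcomes. Their density relative to the uniform law is $\prod_j(1+\gamma\langle\zeta_j,z^{(j)}\rangle)$, where $z^{(j)}$ is block $j$ of $z$.

*The forecaster.* Fix a round, and let $v_j$ be the posterior mean of $\zeta_j$ given the earlier rounds. The posterior factors over blocks, and the $v_j$ are independent.

Let $I_j$ be the relative entropy of the posterior of $\zeta_j$ from its prior. Its mean is a mutual information. This is at most $N\gamma^2$, because in each round the law of the block has relative entropy at most $\gamma^2$ from the uniform law.

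Put $\tau=\frac12\ln(em)$. The Donsker–Varadhan inequality, applied to $\tau\langle v_j,\cdot\rangle$, gives

$$\tau\|v_j\|^2\le I_j+\ln\Big(\frac1m\sum_{i=1}^m\cosh(\tau v_{j,i})\Big)\le I_j+\frac{\cosh\tau-1}m\|v_j\|^2\le I_j+\frac\tau2\|v_j\|^2.$$

Here we used $|v_{j,i}|\le1$, $\cosh\tau-1\le\frac\tau2\sinh\tau$ and $\sinh\tau\le m$. Thus $\mathbb E\|v_j\|^2\le4N\gamma^2/\ln(em)\le1/800$.

The next vector $z$ has conditional density $Q(z)=\prod_j(1+\gamma\langle v_j,z^{(j)}\rangle)$. Write $\operatorname{av}$ for the uniform average over the cube. Then

$$\mathbb E\operatorname{av}(Q-1)^2=\prod_j\big(1+\gamma^2\mathbb E\|v_j\|^2\big)-1\le\frac{h\gamma^2}{400}.$$

Let $u$ be the conditional mean of the outcome given all that the forecaster has seen, including the current recommendations. Then

$$\mathbb Eu^2=\mathbb E\operatorname{av}\frac{(Q(x)-Q(-x))^2}{2(Q(x)+Q(-x))}\le\mathbb E\operatorname{av}\big(\sqrt{Q(x)}-\sqrt{Q(-x)}\big)^2\le4\,\mathbb E\operatorname{av}(Q-1)^2\le\frac{h\gamma^2}{100}.$$

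Under absolute loss, the forecaster improves on the prediction $0$ by at most $\mathbb E|u|/2\le\gamma\sqrt h/20$. Under the other two losses, it improves by at most $\mathbb Eu^2\le h\gamma^2/100$.

*The benchmark.* Put $\alpha=h^{-1/2}$ and $f(x)=\sin\big(\alpha\sum_j\langle\zeta_j,x^{(j)}\rangle\big)$. Then $\mathbb E[yf]$ is the imaginary part of $(\cos\alpha+\mathrm i\gamma\sin\alpha)^h$.

This number has modulus at least $\cos^h\alpha\ge1/2$. Its argument $h\arctan(\gamma\tan\alpha)$ lies between $\gamma\sqrt h$ and $\gamma\sqrt h\tan1<\pi/2$. Hence $\mathbb E[yf]\ge\beta:=\gamma\sqrt h/\pi$.

Under absolute loss, $f$ improves on the prediction $0$ by at least $\beta/2$. Under square and logarithmic loss, the rules $\beta f$ and $\beta f/2$ respectively improve on it by at least $\beta^2/4$.

The average damage per round is therefore at least $\gamma\sqrt h/10$ for absolute loss and $h\gamma^2/100$ for the others. Since $\ln(em)\ge\frac12\ln(eK/h)$, the theorem follows. □

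### B. Seeing all honest recommendations

Call an adversary *rushing* if it sees all honest recommendations of the round before choosing the malicious ones. We consider the binary model with absolute loss.

Rushing does not change the order of the minimax damage. For each set of $h$ experts, run the forecaster of Theorem 2 on that set alone. The copy that runs on $H$ has damage $O(\sqrt{hN})$. Combining the $\binom Kh$ copies by (P2) gives $O(\sqrt{hN\ln(eK/h)})$.

Rushing does change the computational cost, under the following standard assumption [21].

**Assumption (learning parity with noise, LPN).** Let $s$ be uniform in $\{0,1\}^h$. A sample is $(a,\langle a,s\rangle+e\bmod2)$, where $a$ is uniform in $\{0,1\}^h$ and $e$ is an independent Bernoulli$(1/4)$ bit. No randomized polynomial-time algorithm distinguishes independent samples from independent uniform pairs with non-negligible advantage.

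**Theorem 5.** *Assume LPN, and fix any $c\ge1$. No randomized forecaster running in time polynomial in $K$ and $N$ guarantees $D\le K^cN^{1-1/c}$ against rushing adversaries. This holds even if the experts come in known pairs, each pair has exactly one honest member, and all honest experts have the same known accuracy.*

*Proof.* Let $h\ge3$ be odd and $K=2h$. Label the experts $(j,0)$ and $(j,1)$ for $1\le j\le h$. On $\{-1,1\}^h$, let $M$ be the majority function and $\chi$ the product of all coordinates. Put $\omega=(-1)^{(h-1)/2}$ and $\alpha=1/(2h)$, and define

$$P(v)=2^{-h}\prod_j\Big(1+\frac{v_j}h\Big),\qquad U(v)=2^{-h}\Big(1+\frac{\omega\chi(v)}2\Big),\qquad W=\frac{P-\alpha U}{1-\alpha}.$$

Since $P\ge2^{-h}/4\ge\alpha U$, the function $W$ is a probability law. If $M(v)=1$, then

$$P(v)-P(-v)\ge\frac2hP(-v)\ge\alpha2^{-h}=\alpha|U(v)-U(-v)|,$$

so $W(v)\ge W(-v)$. Thus majority is an optimal rule when the vector of correctness signs has law $W$.

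In the sum $\sum_v\chi(v)M(v)$, pair the vectors that differ only in the last coordinate. A pair cancels unless the other coordinates are tied, in which case each term equals $\omega$. Therefore

$$\mathbb E_UM=2^{-h}\binom{h-1}{(h-1)/2}\ge\frac1{2h}.\tag{10}$$

*The reduction.* We are given pairs $(a,b)$ that are either LPN samples or uniform. In each round, draw a fair outcome $y$, generate $z$ independently as follows, and show $x=yz$ to the forecaster.

- With probability $1-\alpha$, draw $v\sim W$ and put $z_{j,0}=z_{j,1}=v_j$.
- With probability $\alpha$, take a fresh pair $(a,b)$. Draw $v$ uniformly subject to $\chi(v)=\omega(-1)^b$, and put $z_{j,0}=v_j$ and $z_{j,1}=(-1)^{a_j}v_j$.

The value $W(v)$ is rational and depends only on $\sum_jv_j$. So $W$ can be sampled in polynomial time, up to an exponentially small error that we ignore.

*LPN samples.* Fix $s$ and let $H=\{(j,s_j):1\le j\le h\}$. In the second branch,

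$$\chi(z^H)=\chi(v)(-1)^{\langle a,s\rangle}=\omega(-1)^e.$$

Given $a$ and $e$, the vector $z^H$ is uniform subject to this constraint. Hence $z^H$ has law $U$ and is independent of $a$, and the remaining coordinates are independent fair signs.

Over both branches, $z^H$ has law $(1-\alpha)W+\alpha U=P$. The experts in $H$ are therefore exactly independent, each with accuracy $(1+1/h)/2$.

A rushing adversary can produce the remaining coordinates. After seeing $z^H=v$, it has all malicious experts toss coins with probability $\alpha U(v)/P(v)$. Otherwise each one copies its honest partner.

Suppose the forecaster has the stated guarantee. Take $N=\lceil(16h^2K^c)^c\rceil$ and put $T=N^{-1}\sum_ky_k\hat y_k$. Comparison with the honest majority gives

$$\mathbb E\,T\ge\mathbb E_PM-2K^cN^{-1/c}\ge\mathbb E_PM-\frac1{8h^2}.$$

*Uniform pairs.* Now the rounds are independent. In the second branch, $z$ is uniform, so $x$ carries no information about $y$. In the first branch, majority is optimal. Even a forecaster that is told the branch therefore satisfies, by (10),

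$$\mathbb E\,T\le(1-\alpha)\mathbb E_WM=\mathbb E_PM-\alpha\,\mathbb E_UM\le\mathbb E_PM-\frac1{4h^2}.$$

The test that accepts with probability $(1+T)/2$ runs in polynomial time and has advantage at least $1/(16h^2)$ for every odd $h\ge3$. This contradicts LPN. □

## VIII. CONCLUSIONS AND REMARKS

For absolute loss, Theorems 2 and 4 determine the minimax damage in the binary model, for all $h$, $K$ and $N$, as

$$\Theta\Big(\min\Big\{N,\sqrt{hN\ln(eK/h)}\Big\}\Big).$$

A polynomial-time forecaster attains this rate without an honest majority. The restriction on what attackers see enters only in identity (6). Theorem 5 shows that, under LPN, it cannot be dropped.

Several questions remain. For square and logarithmic loss, our upper and lower bounds differ by a logarithmic factor. Theorem 5 rules out polynomial convergence rates, but not efficient approximation to within a fixed constant. Finally, our analysis does not cover honest experts whose availability is chosen by the adversary, since $\rho_i$ would then change from round to round.
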